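\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FP}{\mathcal{F}_{\mathbb{P}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ch}{\mathbf{C}}
\newcommand{\PG}{\mathbf{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A Gleason problem for product logic]{A Gleason problem for product logic: local coherence, sure losses and the constant $1/8$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a state of a product algebra must be an expectation of truth values if it is one on each subalgebra generated by a single event. We measure failure by the largest sure loss per unit of total stake. On the free product algebra with $n\geq2$ generators, the supremum of this loss over all states in the sense of Flaminio, Godo and Ugolini is $1/2$. In particular, contrary to their representation theorem, not every state is an integral. The supremum is exactly $1/8$ over the states that are coherent on every one-generated subalgebra, and $0$ over those that are coherent on every two-generated subalgebra. For an arbitrary nontrivial product algebra the middle constant is either $0$ or $1/8$, and an algebraic criterion decides which. Finally, a state of a finitely generated free product algebra is an integral provided that it is one on each one-generated subalgebra and gives no weight to monomial curves.
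\end{abstract}

\maketitle

\section{Introduction}

In the logics of continuous t-norms developed by H\'ajek \cite{H98}, an event takes a truth value in $[0,1]$, and the natural counterpart of its probability is its expected truth value. For \L ukasiewicz logic, expectations are described by Mundici's states of MV-algebras \cite{Mu}, which Kroupa \cite{Kr} and Panti \cite{Pa} identified with integrals. For G\"odel logic they were characterized by Aguzzoli, Gerla and Marra \cite{AGM}. The link with de Finetti's betting criterion was studied for general $[0,1]$-valued logics by K\"uhr and Mundici \cite{KM}.

Product logic was taken up by Flaminio, Godo and Ugolini \cite{FGU}. Their states of the free product algebra $\FP(n)$ are normalized monotone lattice valuations with one further condition on double negation. They first describe the one-generated case, where a state amounts to little more than the decreasing sequence $s(x),s(x^2),\dots$, and then state that, for every $n$, all states are integrals. That statement is too strong. An integral makes $(s(f^k))_{k\geq 0}$ the moment sequence of the truth value of $f$, and the axioms do not force this (Example \ref{ex:half}). The corrigendum \cite{FGUc} concerns a different claim, the closedness of the state space.

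This obstruction involves one event only, which suggests the following question. \emph{Suppose that a state is an expectation on the subalgebra generated by each single event. Is it an expectation? If not, how far from one can it be?} For observables in place of events, questions of this form go back to Gleason \cite{Gl}, and Aarnes \cite{Aa} showed that the answer can be negative even for algebras of continuous functions. Our setting differs from that of Aarnes because states are modular by definition.

To quantify the answer we use the \emph{incoherence} $\iota(s)$: the largest sure loss, per unit of total stake, that can be inflicted on someone who trades each event $f$ at the price $s(f)$. A state is \emph{$k$-coherent} if no positive sure loss can be obtained within a subalgebra generated by $k$ events. Our results are the following.

(1) For $n\geq2$, the supremum of $\iota(s)$ over the $k$-coherent states of $\FP(n)$ is
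\[
\tfrac12\ \text{ for }k=0,\qquad \tfrac18\ \text{ for }k=1,\qquad 0\ \text{ for }k\geq2
\]
(Corollary \ref{cor:free}). The value $1/8$ is attained. It remains the supremum if we require an actual integral on each one-generated subalgebra.

(2) On every nontrivial product algebra, $2$-coherence implies coherence. The supremum for $k=1$ is $1/8$ if the algebra has a totally ordered quotient of a certain lexicographic type, and it is $0$ otherwise (Theorem \ref{thm:main}).

(3) For a state of $\FP(n)$ that is an integral on each one-generated subalgebra, $\iota(s)$ is at most one eighth of the total weight of the countably many monomial curves. If this weight is zero, the state is an integral (Theorem \ref{thm:curves}).

To our knowledge, this local-to-global question has not been considered for product algebras. Measuring incoherence by a normalized sure loss is an established idea, for which we refer to Schervish, Seidenfeld and Kadane \cite{SSK}. For Boolean events our normalization is the one used in \cite{AS}, and losses caused by merely local coherence are studied in \cite{Ko}. The reduction to extreme points is modelled on the classical treatment of completely monotone functions on semigroups \cite{BCR}, where, however, all mixed differences are assumed nonnegative. Integral representations of valuations on Banach lattices are obtained in \cite{TV} under continuity assumptions. The states responsible for our constant are not even continuous in the uniform norm.

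Section \ref{sec:pre} fixes the algebraic background and the notion of coherence. Section \ref{sec:local} introduces local coherence and gives the lower bounds. The upper bounds, which are the main part of the work, are proved in Section \ref{sec:upper}, and Section \ref{sec:int} deals with integrals. Two auxiliary proofs are deferred to an appendix.

\section{Product algebras, characters and coherence}\label{sec:pre}

We refer to \cite{H98,CT} for product algebras $\A=(A,\odot,\to,\wedge,\vee,0,1)$, which we always assume nontrivial. We write $\neg f=f\to0$, and $f^k$ for $\odot$-powers, with $f^0=1$. For real numbers, $0^0=1$. Every product algebra is a subdirect product of chains. In a product chain the nonzero elements are cancellable and have negation $0$. The map $\neg\neg$ is a homomorphism onto the Boolean skeleton of $\A$.

All $\ell$-groups below are abelian. An $\ell$-group $G$ gives a product algebra $\PG(G)$: take the positive cone $G^+$ with the reversed order, put $a\odot b=a+b$ and $a\to b=(b-a)\vee0$, and add a bottom element. Up to isomorphism, these are the product algebras in which all nonzero elements have negation $0$ \cite{CT}. The nontrivial quotients of $\PG(G)$ are the algebras $\PG(G/I)$, with $I$ an $\ell$-ideal.

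We use the functional description of $\FP(n)$ from \cite{CG,ABG}. Split $[0,1]^n$ into $2^n$ \emph{strata} according to which coordinates vanish. Taking $-\log$ of the nonzero coordinates identifies a stratum $D$ with an orthant $\mathbb{R}^d_{\geq0}$. Let $G_D$ be the $\ell$-group of continuous, homogeneous, piecewise linear functions with integer coefficients on this orthant. It is generated by the coordinate functions, whose sum is a strong unit. Then $\FP(n)$ consists of the functions $[0,1]^n\to[0,1]$ whose restriction to each stratum $D$ is either $0$ or $e^{-\ell}$ with $\ell\in G_D^+$. The free generators $x_1,\dots,x_n$ are the projections, and the atoms of the Boolean skeleton are the indicators of the strata.

\begin{definition}
A \emph{character} of $\A$ is a map $\chi:A\to[0,1]$ that preserves $0,1,\wedge,\vee$ and satisfies $\chi(f\odot g)=\chi(f)\chi(g)$. A map $A\to[0,1]$ is \emph{coherent} if it lies in the closed convex hull of the characters in $[0,1]^A$.
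\end{definition}

The characters form a compact set. On a chain, the indicator $\chi_-$ of $\{1\}$ and the indicator $\chi_+$ of the nonzero elements are characters. We do not ask characters to preserve $\to$, which is discontinuous. On free algebras this adds only limits of the usual truth assignments.

\begin{lemma}\label{lem:dense}
The evaluations at points of $[0,1]^n$ are dense in the set of characters of $\FP(n)$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\begin{definition}
The \emph{incoherence} of a map $s:A\to[0,1]$ is
\[
\iota(s)=\sup\Big\{\min_\chi\sum_{j=1}^r\lambda_j\big(s(f_j)-\chi(f_j)\big)\ \Big|\ r\geq1,\ f_j\in A,\ \lambda_j\in\mathbb{R},\ \sum_{j}|\lambda_j|\leq1\Big\},
\]
where $\chi$ ranges over the characters of $\A$.
\end{definition}

The sum is the loss, in the world $\chi$, of someone who buys $\lambda_j$ units of $f_j$ at the price $s(f_j)$. By Lemma \ref{lem:dense}, on $\FP(n)$ the minimum can be replaced by the infimum over $[0,1]^n$. A positive sure loss thus always means one that is bounded away from zero. The function $\iota$ is convex and lower semicontinuous.

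\begin{lemma}\label{lem:dual}
For every $s:A\to[0,1]$, the number $\iota(s)$ is the minimum of $\sup_f|s(f)-e(f)|$ over all coherent $e$. In particular, $s$ is coherent iff $\iota(s)=0$.
\end{lemma}
\begin{proof}
Let $K$ be the set of coherent maps. For $c\geq 0$, the set $K+[-c,c]^A$ is compact and convex in $\mathbb{R}^A$. By the Hahn--Banach theorem, it contains $s$ iff
\[
\sum_j\lambda_js(f_j)\leq\max_\chi\sum_j\lambda_j\chi(f_j)+c\sum_j|\lambda_j|
\]
for all finite families $(f_j,\lambda_j)$, that is, iff $\iota(s)\leq c$.
\end{proof}

A \emph{moment sequence} is a sequence $c_k=\int t^k\dd\nu(t)$, $k\geq0$, where $\nu$ is a finite positive Borel measure on $[0,1]$. The measure $\nu$ is unique. We shall use three elementary facts.
\begin{itemize}
\item[(M1)] Moment sequences form a convex cone that is closed under pointwise limits.
\item[(M2)] If $(c_k)$ is a moment sequence and $0\leq\gamma\leq\inf_kc_k$, then so is $(c_k-\gamma)$.
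\item[(M3)] If $(c_k)$ is a moment sequence with $c_0=1$, then $0\leq c_k-c_{k+1}\leq\min(\frac14,1-c_1)$ for all $k\geq1$.
\end{itemize}
These follow, respectively, from weak compactness, from $\inf_kc_k=\nu(\{1\})$, and from $t^k(1-t)\leq\min(\frac14,1-t)$.

\section{Locally coherent states}\label{sec:local}

The following notion of state was introduced in \cite{FGU} for $\FP(n)$. We use it for all product algebras.

\begin{definition}
A \emph{pre-state} of $\A$ is a monotone map $s:A\to[0,1]$ such that $s(0)=0$, $s(1)=1$ and
\[
s(f\wedge g)+s(f\vee g)=s(f)+s(g)\qquad\text{(modularity)}.
\]
It is a \emph{state} if, moreover, $s(f)=0$ implies $s(\neg\neg f)=0$.
\end{definition}

\begin{definition}
A map $s:A\to[0,1]$ is \emph{$k$-coherent} if, on each subalgebra generated by at most $k$ elements, it agrees with some coherent map on $\A$. A state of $\FP(n)$ is \emph{$k$-integral} if, on each such subalgebra, it agrees with the integral for some Borel probability measure on $[0,1]^n$.
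\end{definition}

By the separation argument of Lemma \ref{lem:dual}, $k$-coherence says that no positive sure loss can be obtained with events from one $k$-generated subalgebra. Every state is $0$-coherent, and $k$-integral states are $k$-coherent.

\begin{example}\label{ex:half}
For $n\geq1$ and $f\in\FP(n)$, write $f(t,\dots,t)=t^{m(f)}$ for $0<t<1$, where $m(f)\in\{0,1,\dots,\infty\}$ and $t^\infty=0$. Fix $N\geq2$ and put
\[
s(f)=\begin{cases}1&\text{if }m(f)\leq N,\\ 1/N&\text{if }N<m(f)<\infty,\\ 0&\text{if }m(f)=\infty.\end{cases}
\]
This is a monotone function on a totally ordered quotient of $\FP(n)$, and it vanishes only at the bottom of that quotient. Hence it is a state. It is not an integral, because $s(x_1)=1$ and $s(x_1^{N+1})<1$. Since $t^N-t^{N+1}\leq1/N$ on $[0,1]$, the stakes $\frac12$ on $x_1^N$ and $-\frac12$ on $x_1^{N+1}$ show that $\iota(s)\geq\frac12-\frac1N$.
\end{example}

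\begin{remark}
The linear extension of this state is negative on $x_1^{N-1}(1-x_1)^2$. So the monotonicity asserted in \cite[Proposition 4.1]{FGU} (arXiv numbering) fails, as does the representation theorem derived from it. We use neither.
\end{remark}

Against $1$-coherent states we shall bet on the following pair of events.

\begin{lemma}\label{lem:book}
Let $f,g\in A$, $N\geq1$ and $g_N=g\vee(g^N\to f)$. For every $s:A\to[0,1]$,
\[
\iota(s)\geq\tfrac12\big(s(f)-s(f\odot g_N)-\tfrac1N\big).
\]
\end{lemma}
\begin{proof}
In a chain, either $f\leq g^N$ or $g_N=1$. Thus $f\leq(g_N)^N$ in every product algebra. If $\chi$ is a character and $t=\chi(g_N)$, then $\chi(f)-\chi(f\odot g_N)\leq t^N(1-t)\leq1/N$. Now use the stakes $\frac12$ and $-\frac12$.
\end{proof}

\begin{example}\label{ex:eighth}
Let $n\geq2$. If $f\in\FP(n)$ is nonzero on the stratum $(0,1]^n$, there are integers $m,q$ such that
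\[
f(t,t^{1+\delta},t,\dots,t)=t^{m+q\delta}
\]
for $0<t<1$ and all small $\delta\geq0$. Sending such an $f$ to $(m,q)$, and all other functions to the bottom, is a homomorphism onto the chain $\PG(\mathbb{Z}\times_{\rm lex}\mathbb{Z})$. For $0\leq\eta\leq\frac12$, define
\[
s_\eta(f)=\begin{cases}0&\text{if $f$ vanishes on }(0,1]^n,\\ 2^{-m}&\text{if }q\leq0,\\ \frac12(2^{-m}+\eta^m)&\text{if }q>0.\end{cases}
\]
As $2^{-m}\geq\frac12(2^{-m}+\eta^m)\geq2^{-m-1}$, this map is monotone on the chain. It vanishes only at the bottom, so it is a state.

On $(0,1]^n$, each member of the subalgebra generated by $f$ is $0$ or a power of $f$, and taking positive powers preserves the sign of $q$. So, if $\eta>0$, on this subalgebra $s_\eta$ is the integral for one of the two measures
\[
\delta_{(1/2,\dots,1/2)},\qquad\tfrac12\big(\delta_{(1/2,\dots,1/2)}+\delta_{(\eta,\dots,\eta)}\big).
\]
Hence $s_\eta$ is $1$-integral for $\eta>0$, and the limit $s_0$ is $1$-coherent.

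Take $f=x_1$ and $g=x_1\to x_2$. The pairs attached to $f$, $g_N$ and $f\odot g_N$ are $(1,0)$, $(0,1)$ and $(1,1)$, for every $N$. Lemma \ref{lem:book} gives
\[
\iota(s_\eta)\geq\tfrac18-\tfrac\eta4.
\]
\end{example}

The example needs a discrete scale of truth values with infinitesimal differences inside it. We give this configuration a name.

\begin{definition}
A product algebra \emph{has a lexicographic step}, or briefly a \emph{step}, if it has a totally ordered quotient $\Ch$, a character $\chi$ of $\Ch$ with values in $\{0\}\cup\{2^{-m}\mid m=0,1,2,\dots\}$, and elements $f,g\in C$ such that $\chi(f)=\frac12$, $\chi(g)=1$ and $g\neq1$.
\end{definition}

Example \ref{ex:eighth} exhibits a step in $\FP(n)$ for $n\geq2$, with $\chi=2^{-m}$. There is no step in $\FP(1)$, nor in any product algebra in which every element is a square.

\begin{proposition}\label{prop:lower}
If $\A$ has a step, the supremum of $\iota$ over its $1$-coherent states is at least $\frac18$.
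\end{proposition}
\begin{proof}
Let $\Ch,\chi,f,g$ be as in the definition. Call $a\in C$ \emph{low} if $\chi(a)=2^{-m}$ for some $m\geq1$ and $a<f^m$. Put $s(a)=\chi(a)/2$ if $a$ is low, and $s(a)=\chi(a)$ otherwise.

Suppose $a\leq a'$. If $\chi(a)<\chi(a')$, then $s(a)\leq\chi(a')/2\leq s(a')$. If $\chi(a)=\chi(a')$ and $a'$ is low, then $a$ is low. Thus $s$ is monotone, and so it is a pre-state of the chain $\Ch$.

The subalgebra generated by $a$ consists of $0$ and the powers of $a$. By cancellation, for $k\geq1$ the power $a^k$ is low iff $a$ is. On this subalgebra $s$ therefore agrees with $\chi$ or with $\frac12(\chi+\chi_-)$. It follows that, for $0<\varepsilon<1$, the map $(1-\varepsilon)s+\varepsilon\chi_+$ pulls back to a $1$-coherent state of $\A$.

In $\Ch$ we have $f\leq g^N$, so $g^N\odot(g^N\to f)=f$ and $\chi(g^N\to f)=\frac12$. Hence $g_N=g$. Moreover, $f\odot g$ is low and $f$ is not. Applying Lemma \ref{lem:book} to preimages of $f$ and $g$, and letting $N\to\infty$, we find that our state has incoherence at least $(1-\varepsilon)/8$.
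\end{proof}

\section{From local to global coherence}\label{sec:upper}

For the upper bounds we keep only a numerical consequence of local coherence. Let $\Q_1(\A)$ be the set of pre-states for which $(s(f^k))_{k\geq0}$ is a moment sequence for every $f$. Let $\Q_2(\A)\subseteq\Q_1(\A)$ be the set of pre-states for which $(s(g\odot f^k))_{k\geq0}$ is a moment sequence for all $f,g$. By (M1), both sets are compact and convex. They contain the characters, and hence all coherent maps. Therefore every $i$-coherent pre-state belongs to $\Q_i(\A)$. Throughout this section $i\in\{1,2\}$.

We first show that an extreme point of $\Q_i$ is concentrated at a single real-valued homomorphism, provided there is a strong unit. We then approximate it outside the kernel of that homomorphism, and treat the kernel by induction. The induction is arranged so that the errors do not accumulate.

\subsection{Localization of extreme points}

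\begin{lemma}\label{lem:bool}
Every extreme point of $\Q_i(\A)$ factors through a quotient of $\A$ of the form $\PG(G)$.
\end{lemma}
\begin{proof}
For $s\in\Q_i(\A)$ and a Boolean element $b$, put $s_b(f)=s(f\wedge b)=s(f\odot b)$. This map is monotone and modular, and $s=s_b+s_{\neg b}$. It also satisfies the moment condition. This is immediate for $i=2$, while for $i=1$ it follows from (M2) and
\begin{equation}\label{eq:bool}
s(f^k\wedge b)=s\big((f\vee\neg b)^k\big)-s(\neg b)\qquad(k\geq0).
\end{equation}
If $0<s(b)<1$, then $s$ is a proper convex combination of the distinct members $s_b/s(b)$ and $s_{\neg b}/s(\neg b)$ of $\Q_i(\A)$.

For extreme $s$, the Boolean elements of value $1$ therefore form an ultrafilter $U$ of the skeleton. Identify $f$ and $g$ when $f\wedge b=g\wedge b$ for some $b\in U$. This is a congruence, and $s$ is constant on its classes. In the quotient every negation is $0$ or $1$, so the quotient has the form $\PG(G)$.
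\end{proof}

On $\PG(G)$ we omit the bottom element, and we use additive notation and the order of $G$. Thus $\Q_i(G)=\Q_i(\PG(G))$ consists of the order-reversing modular maps $s:G^+\to[0,1]$ with $s(0)=1$ such that all the sequences $(s(b+ka))_{k\geq0}$ are moment sequences, where $b=0$ if $i=1$. The constant function $\mathbf{1}$ on $G^+$ is a character.

\begin{definition}
A \emph{local group} is a pair $(G,h)$, where $h:G\to\mathbb{R}$ is a nonzero $\ell$-homomorphism such that $h(a)>0$ implies $a\geq0$.
\end{definition}

In a local group, $h(a)<h(a')$ implies $a\leq a'$. The kernel of $h$ need not be totally ordered.

\begin{lemma}\label{lem:loc}
Let $G$ have a strong unit $u$, and let $s\neq\mathbf{1}$ be an extreme point of $\Q_i(G)$. Then $\inf s=0$, and $s$ factors through a quotient of $G$ which is a local group with $h(u)=1$.
\end{lemma}
\begin{proof}
Let $V=\{1-\sigma\mid\sigma\in\Q_i(G)\}$. This is a compact convex set containing $0$, and $v=1-s$ is a nonzero extreme point of it. Write $\|w\|=\sup w$. This is additive on monotone maps, since $G^+$ is directed. By (M2), $w/\|w\|\in V$ whenever $0\neq w\in V$. Extremality now gives $\|v\|=1$, that is, $\inf s=0$. It also gives
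\begin{equation}\label{eq:ray}
v=v'+v''\text{ with }v',v''\in V\quad\Longrightarrow\quad v'=\theta v\text{ for some }\theta\in[0,1].
\end{equation}

For $c\in G^+$, define $v_c(a)=\lim_{j\to\infty}v(a\wedge jc)$. This map is monotone and modular, and $v_c\leq v$. The inequalities
\begin{equation}\label{eq:trunc}
(b+ka)\wedge jc\ \leq\ (b\wedge jc)+k(a\wedge jc)\ \leq\ (b+ka)\wedge(k+1)jc
\end{equation}
show that $1-v_c(b+ka)=\lim_js\big((b\wedge jc)+k(a\wedge jc)\big)$. So $v_c\in V$ by (M1). The definition and modularity also give:
\begin{itemize}
\item[(a)] $v_0=0$, $v_u=v$, and $v_c\leq v_{c'}$ if $c$ is below a multiple of $c'$;
\item[(b)] $v_{c\vee c'}+v_{c\wedge c'}=v_c+v_{c'}$;
\item[(c)] if $c\wedge c'=0$, then $v_{c'}(a\wedge jc)=0$ for all $a$ and $j$.
\end{itemize}
By (a) and (b), the set $I=\{a\in G\mid v_{|a|}=0\}$ is an $\ell$-ideal that omits $u$. Extend it to a maximal $\ell$-ideal. H\"older's theorem then yields an $\ell$-homomorphism $h:G\to\mathbb{R}$ that vanishes on $I$ and has $h(u)=1$. We claim that
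\begin{equation}\label{eq:conc}
v_b=v\quad\text{whenever }b\in G^+\text{ and }h(b)>0.
\end{equation}

For a positive rational $t=p/q$ in lowest terms, put
\[
c_t=(qb-pu)\vee0,\qquad c'_t=(pu-qb)\vee0.
\]
Then $c_t\wedge c'_t=0$. If $t<t'=p'/q'$, we have
\[
qc_{t'}\leq q'c_t,\qquad q'c'_t\leq qc'_{t'},\qquad u\leq(p'q-pq')u\leq q'c_t+qc'_{t'}.
\]
By (a), as $t\downarrow0$ the maps $v_{c_t}$ increase to some $v'\in V$, and the maps $v_{c'_t}$ decrease to some $v''\in V$. By (a) and (b),
\[
v_{c_t}+v_{c'_t}\leq v\leq v_{c_t}+v_{c'_{t'}}\qquad(t<t').
\]
Hence $v=v'+v''$, and \eqref{eq:ray} gives $v''=(1-\theta)v$. Choose a rational $t$ with $0<t<h(b)$. By (c),
\[
(1-\theta)\,v(a\wedge jc_t)=v''(a\wedge jc_t)\leq v_{c'_t}(a\wedge jc_t)=0,
\]
so $(1-\theta)v_{c_t}=0$. But $h(c_t)>0$, so $c_t\notin I$. Thus $\theta=1$. Finally, every $c_t$ is below a multiple of $b$, whence $v=v'\leq v_b\leq v$. This proves \eqref{eq:conc}.

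Let $O$ be the set of those $a\in G$ for which $|a|\wedge b=0$ for some $b\in G^+$ with $h(b)>0$. It is an $\ell$-ideal contained in $\ker h$. If $a,a'\in G^+$ and $a-a'\in O$ with witness $b$, then $a\wedge jb=a'\wedge jb$ for all $j$, as one checks in totally ordered quotients. By \eqref{eq:conc}, $v(a)=v(a')$. So $s$ factors through $G/O$. If $h(a)>0$, then $(-a)\vee0\in O$, with witness $a\vee0$. Hence $G/O$, with the map induced by $h$, is a local group.
\end{proof}

\subsection{Approximation on local groups}

Let $(G,h)$ be a local group. For each $t\in[0,1]$, the map $a\mapsto t^{h(a)}$ is a character. So, if $\rho$ is a positive measure of mass $\gamma$ on $[0,1]$, then
\[
p_\rho(a)=\int t^{h(a)}\dd\rho(t)
\]
is $\gamma$ times a coherent map. It equals $\gamma$ on the positive cone of $\ker h$.

\begin{lemma}\label{lem:top}
Let $(G,h)$ be a local group, $H=\ker h$ and $s\in\Q_1(G)$. There is a positive measure $\rho$ of mass $\gamma\leq1$ such that $p_\rho\leq s$ on $G^+$ and
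\[
s(a)-p_\rho(a)\leq\min(\tfrac14,1-\gamma)\quad\text{whenever }h(a)>0.
\]
If $h(G)$ is dense in $\mathbb{R}$, or $H=0$, or $s\in\Q_2(G)$, we can moreover arrange that $\rho(\{0\})=0$ and that $s(a)=p_\rho(a)$ whenever $h(a)>0$.
\end{lemma}
\begin{proof}
Suppose first that $h(G)$ is dense. Choose $a_j\in G$ with $0<\delta_j=h(a_j)\to0$. Take the measure with moments $s(ka_j)$, and let $\rho_j$ be its image under $t\mapsto t^{1/\delta_j}$. Then $s(ka_j)=\int t^{k\delta_j}\dd\rho_j$. Passing to a subsequence, we may assume that $\rho_j$ converges weakly to a probability measure $\rho_\infty$.

Let $h(a)=r>0$. Choose integers $k_j,k'_j\geq0$ with $k_j\delta_j<r<k'_j\delta_j$ such that both bounds tend to $r$. Then
\[
s(k'_ja_j)\leq s(a)\leq s(k_ja_j).
\]
Both $t^{k_j\delta_j}$ and $t^{k'_j\delta_j}$ tend to $t^r$ uniformly on $[0,1]$, so $s(a)=\int t^r\dd\rho_\infty$. Let $\rho$ be the restriction of $\rho_\infty$ to $(0,1]$. Then $s=p_\rho$ outside $H$, and $\gamma=\lim_js(a_j)\leq s(b)$ for every $b\in H^+$. This settles the dense case.

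Otherwise we may rescale $h$ so that $h(G)=\mathbb{Z}$; this only reparametrizes $\rho$. The set $L=h^{-1}(1)\subseteq G^+$ is closed under meets. Hence
\[
g_k=\sup_{a\in L}s(ka)\qquad(k\geq0)
\]
is a pointwise limit of moment sequences along the downward directed set $L$. By (M1), it is the moment sequence of a probability measure $\nu$.

Let $b\in G^+$ and $k=h(b)$. For all $a\in L$ we have $b\leq(k+1)a$, so $s(b)\geq g_{k+1}$. If $k\geq1$, choose $a_0\in L$ and put $a=a_0-|b-ka_0|$. Then $a\in L$ and $ka\leq b$, so $s(b)\leq g_k$. Now take $\mathrm{d}\rho=t\dd\nu$. Then $\gamma=g_1$ and $p_\rho(b)=g_{h(b)+1}$, and the first assertion follows from (M3).

For the last assertion in the discrete case, take instead for $\rho$ the restriction of $\nu$ to $(0,1]$. If $H=0$, this clearly works. Suppose $s\in\Q_2(G)$. For $h(a)\geq1$ and $b\in H^+$, the function $j\mapsto s(a+jb)$ is defined on all of $\mathbb{Z}$. It is bounded, and it is convex because moment sequences are. So it is constant. Two elements with the same value of $h$ differ from their meet by elements of $H^+$. Therefore $s(a)=g_{h(a)}=p_\rho(a)$ whenever $h(a)\geq1$.

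Finally, let $b\in H^+$ and $a\in L$. The sequence $(s(b+ka))_k=(s(b),g_1,g_2,\dots)$ has a representing measure $\nu'$. The measures $t\dd\nu'$ and $t\dd\nu$ have the same moments, so $\nu'=\nu$ on $(0,1]$. Thus $s(b)\geq\nu((0,1])=\gamma$, as required.
\end{proof}

We say that $G$ has a step if $\PG(G)$ does.

\begin{lemma}\label{lem:step}
If $G$ has no step, then its quotients and its $\ell$-ideals have none. If, moreover, $(G,h)$ is a local group, then $h(G)$ is dense or $\ker h=0$.
\end{lemma}
\begin{proof}
The claim on quotients is clear. Suppose that an $\ell$-ideal $I$ has a step, given by a character $\chi$ on a totally ordered quotient $I/P$. The set
\[
P'=\{a\in G\mid |a|\wedge b\in P\text{ for all }b\in I^+\}
\]
is a prime $\ell$-ideal of $G$ with $P'\cap I=P$. So $I/P$ is a convex subgroup of the chain $G/P'$. Extending $\chi$ by $0$ gives a step in $G$.

Now let $(G,h)$ be local, and suppose that $h(G)=\mathbb{Z}$ after rescaling and that $0<b\in\ker h$. Take a prime $\ell$-ideal $P$ omitting $b$. If $h(a)\neq0$, then $b\leq|a|$; hence $P\subseteq\ker h$. The character $2^{-h}$ on $(G/P)^+$ gives a step.
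\end{proof}

\begin{proposition}\label{prop:ind}
Let $G$ be an $\ell$-group, $s\in\Q_1(G)$, and let $F\subseteq G^+$ be finite.
\begin{enumerate}
\item There is a coherent $e$ such that $0\leq s-\frac78e\leq\frac14$ on $F$.
\item If $G$ has no step, or if $s\in\Q_2(G)$, there is a coherent $e$ with $e=s$ on $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove each assertion by induction on $|F|$, for all groups at once. Take $i=2$ when the hypothesis is $s\in\Q_2(G)$, and $i=1$ otherwise. We shall only pass to $\ell$-ideals and quotients, which preserves the absence of steps by Lemma \ref{lem:step}.

Let $u$ be the sum of the elements of $F$. If $u=0$, take $e=\mathbf{1}$. Otherwise, consider the $\ell$-ideal generated by $u$. By \eqref{eq:trunc} with $k=1$, each of its characters $\chi$ extends to the character $a\mapsto\lim_j\chi(a\wedge ju)$ on $G^+$. By compactness, its coherent maps extend too. So we may assume that $u$ is a strong unit of $G$.

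For fixed $G$ and $F$, the members of $\Q_i(G)$ that satisfy the conclusion form a closed convex set. By the Krein--Milman theorem, we may assume that $s$ is extreme. If $s=\mathbf{1}$, take $e=\mathbf{1}$. Otherwise, since coherent maps pull back along quotients, Lemma \ref{lem:loc} allows us to assume that $(G,h)$ is local with $h(u)=1$. Put $H=\ker h$. Then $F\cap H$ has fewer elements than $F$.

Take $p=p_\rho$ and $\gamma$ from Lemma \ref{lem:top}. In the proof of (2) we use its last assertion, which applies by the hypothesis $s\in\Q_2(G)$ or by Lemma \ref{lem:step}. Since $s\geq\gamma$ on $H^+$, by (M2) we can write
\[
s=\gamma+(1-\gamma)s'\quad\text{on }H^+,\qquad\text{with }s'\in\Q_i(H).
\]
(If $\gamma=1$, take $s'=\mathbf{1}$.) Let $e'$ be given by the induction hypothesis for $s'$ and $F\cap H$. Since $(G,h)$ is local, a character on $H^+$ extended by $0$ is a character on $G^+$. So $e'$, extended by $0$, is coherent on $G^+$.

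For (2), put $e=p+(1-\gamma)e'$. This map is coherent, and it equals $s$ both on $F\cap H$ and on $F\setminus H$.

For (1), suppose first that $\gamma\leq\frac78$. Define a coherent map $e$ by
\[
\tfrac78e=p+(\tfrac78-\gamma)e'.
\]
On $F\setminus H$ we have $s-\frac78e=s-p\in[0,\frac14]$. On $F\cap H$ we have
\[
s-\tfrac78e=(1-\gamma)\big(s'-\tfrac78e'\big)+\tfrac\gamma8e',
\]
which lies between $0$ and $\frac{1-\gamma}4+\frac\gamma8\leq\frac14$.

If $\gamma>\frac78$, put $e=p/\gamma$. On all of $G^+$ we have $0\leq s-p\leq1-\gamma$ and $0\leq p-\frac78e\leq\gamma-\frac78$. Adding these gives $0\leq s-\frac78e\leq\frac18$.
\end{proof}

\subsection{The sharp constants}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\A$ be a nontrivial product algebra.
\begin{enumerate}
\item Every $s\in\Q_1(\A)$, and in particular every $1$-coherent state, is within uniform distance $\frac18$ of a coherent map.
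\item The supremum of $\iota$ over the $1$-coherent states of $\A$ is $\frac18$ if $\A$ has a lexicographic step, and $0$ otherwise.
\item Every $s\in\Q_2(\A)$, and in particular every $2$-coherent map, is coherent.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\iota$ is convex and lower semicontinuous, a bound for $\iota$ on the extreme points of $\Q_i(\A)$ holds on all of $\Q_i(\A)$. Pulling back along a quotient does not increase $\iota$. So, by Lemma \ref{lem:bool}, it suffices to bound $\iota$ on $\Q_i(G)$ for the quotients $\PG(G)$ of $\A$.

With $e$ as in Proposition \ref{prop:ind}(1), the coherent map $\frac78e+\frac18\mathbf{1}$ is within $\frac18$ of $s$ on $F$. As $F$ is arbitrary, $\iota(s)\leq\frac18$, and Lemma \ref{lem:dual} gives (1). In the same way, Proposition \ref{prop:ind}(2) gives $\iota=0$ on $\Q_2(\A)$, and also on $\Q_1(\A)$ when $\A$ has no step. Together with Proposition \ref{prop:lower}, this proves (2). For (3), it remains to note that a $2$-coherent map is a pre-state, because each defining condition involves at most two events.
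\end{proof}

\begin{corollary}\label{cor:free}
For $n\geq2$, the supremum of $\iota$ over the $k$-coherent states of $\FP(n)$ is $\frac12$ for $k=0$, $\frac18$ for $k=1$, and $0$ for $k\geq2$. The value $\frac18$ is attained, and it is also the supremum over the $1$-integral states.
\end{corollary}
\begin{proof}
In view of Theorem \ref{thm:main} and Examples \ref{ex:half} and \ref{ex:eighth}, we only need to show that $\iota(s)\leq\frac12$ for every state $s$. The maps
\[
s_-(f)=\lim_js(f^j),\qquad s_+(f)=s(\neg\neg f)
\]
are pre-states, and $s_-\leq s\leq s_+$. For $k\geq1$ we have $(g\wedge f)^{k+1}\leq g\odot f^k\leq g\wedge f$, so $s_\pm(g\odot f^k)=s_\pm(g\wedge f)$. A sequence $(\alpha,\beta,\beta,\dots)$ with $\alpha\geq\beta\geq0$ is a moment sequence. Hence $s_\pm\in\Q_2(\FP(n))$, and both maps are coherent. Their average is within $\frac12$ of $s$.
\end{proof}

For comparison, no such loss occurs in \L ukasiewicz logic, even for MV-algebras with infinitesimals.

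\begin{proposition}\label{prop:mv}
Let $s$ be a monotone modular map from an MV-algebra to $[0,1]$. If $s$ is a state in the sense of \cite{Mu} on each one-generated subalgebra, then it is such a state on the whole algebra.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

\section{Integral representation and monomial curves}\label{sec:int}

A coherent map on $\FP(n)$ is a limit of integrals, but it need not be an integral. We now give local conditions that produce a measure. The states of Example \ref{ex:eighth} only see the behaviour of a function near the diagonal of the cube, and curves of this kind turn out to be the only obstruction.

\begin{definition}
A \emph{monomial curve} is a set $\Gamma=\{(t^{a_1},\dots,t^{a_n})\mid0<t<1\}$, where $a_j\in\{0,1,\dots,\infty\}$ and some $a_j$ is neither $0$ nor $\infty$. Its \emph{weight} for a state $s$ of $\FP(n)$ is
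\[
w_s(\Gamma)=\inf\big\{1-\lim_ks(f^k)\ \big|\ f\in\FP(n),\ f<1\text{ on }\Gamma\big\}.
\]
\end{definition}

There are countably many monomial curves. For a $1$-integral state, $1-\lim_ks(f^k)$ is the probability that $f$ is not fully true. So $w_s(\Gamma)$ plays the role of an outer measure of $\Gamma$.

\begin{theorem}\label{thm:curves}
Let $n\geq1$ and let $s$ be a state of $\FP(n)$.
\begin{enumerate}
\item If $s$ is $1$-integral, there are a Borel probability measure $\mu$ on $[0,1]^n$, a map $s'\in\Q_1(\FP(n))$ and $\theta\in[0,1]$ such that
\[
s(f)=(1-\theta)\int f\dd\mu+\theta s'(f)\quad\text{for all }f,\qquad\theta\leq\sum_\Gamma w_s(\Gamma).
\]
In particular, $\iota(s)\leq\frac18\sum_\Gamma w_s(\Gamma)$, and $s$ is an integral if all monomial curves have weight $0$.
\item If $s$ is $2$-integral, then it is an integral.
\end{enumerate}
When $s$ is an integral, its measure is unique.
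\end{theorem}
\begin{proof}
Let $s$ be $i$-integral, with $i\in\{1,2\}$. The set $\Q=\Q_i(\FP(n))$ is metrizable, because $\FP(n)$ is countable. By Choquet's theorem \cite{Ph}, there is a Borel probability measure $\pi$, carried by the extreme points of $\Q$, such that $s(f)=\int\sigma(f)\dd\pi(\sigma)$ for all $f$.

For $\sigma\in\Q$, let $\nu^\sigma_f$ be the measure with moments $\sigma(f^k)$, and put
\[
z_f(\sigma)=\nu^\sigma_f(\{0\})-\sigma(\neg f).
\]
By \eqref{eq:bool} with $b=\neg\neg f$, the sequence $(1-\sigma(\neg f),\sigma(f),\sigma(f^2),\dots)$ is a moment sequence. Hence $z_f\geq0$. Also,
\[
\nu^\sigma_f(\{0\})=\lim_m\int(1-t)^m\dd\nu_f^\sigma=\lim_m\sum_{j=0}^m(-1)^j\binom mj\sigma(f^j)
\]
is a bounded pointwise limit of continuous affine functions of $\sigma$. So $\int z_f\dd\pi=z_f(s)$. This number is $0$, since $s$ is an integral on the subalgebra generated by $f$ and $\neg f$ is the indicator of $\{f=0\}$. Thus $\pi$-almost every $\sigma$ is extreme and satisfies $z_f(\sigma)=0$ for all $f$.

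Let $E\subseteq\Q$ be the set of point evaluations. It is Borel, being defined by the countably many equations $\sigma(f)=f(\sigma(x_1),\dots,\sigma(x_n))$. For a monomial curve $\Gamma$, let $E_\Gamma$ be the Borel set of those $\sigma$ for which $\lim_k\sigma(f^k)=0$ whenever $f<1$ on $\Gamma$.

\smallskip
\noindent\emph{Claim.} If $\sigma$ is extreme and all $z_f(\sigma)$ vanish, then $\sigma\in E\cup\bigcup_\Gamma E_\Gamma$. If $i=2$, then $\sigma\in E$.
\smallskip

By the proof of Lemma \ref{lem:bool}, $\sigma$ depends only on the restriction to one stratum $D$. So it is an extreme point of $\Q_i(G_D)$. If $\sigma=\mathbf{1}$, it is the evaluation at the origin of the orthant. Otherwise Lemma \ref{lem:loc} applies, with $u$ the sum of the coordinates. As the coordinates generate $G_D$, the resulting $h$ is the evaluation at a nonzero point $y$ of the orthant.

Suppose that $h(G_D)$ is discrete. Then $y$ is a multiple of an integer vector, and the open ray through $y$ corresponds to a monomial curve $\Gamma$. If $h(b)>0$, the multiples of $b$ are cofinal in the local quotient, so $\lim_k\sigma(kb)=\inf\sigma=0$. Hence $\sigma\in E_\Gamma$.

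Suppose that $h(G_D)$ is dense or that $i=2$. Take $\rho$ and $\gamma$ from the last assertion of Lemma \ref{lem:top}. The measure with moments $\sigma(ku)$ is $\rho+(1-\gamma)\delta_0$. For a function $f$ equal to $e^{-u}$ on $D$, we get $0=z_f(\sigma)=1-\gamma$. So $\gamma=1$, and $\sigma=p_\rho$ everywhere. For $0<t\leq1$, the character $t^h$ is the evaluation at $(-\log t)y$. Thus $\sigma$ is an average of point evaluations. Being extreme, it is one of them. This proves the claim.

Put $\theta=1-\pi(E)$. The image of the restriction of $\pi$ to $E$ under $\sigma\mapsto(\sigma(x_1),\dots,\sigma(x_n))$ has the form $(1-\theta)\mu$, with $\mu$ a probability measure. The rest of $\pi$ contributes $\theta s'$ with $s'\in\Q$. If $i=2$, the claim gives $\theta=0$, which proves (2).

Let $i=1$. If $f<1$ on $\Gamma$, dominated convergence gives
\[
1-\lim_ks(f^k)=\int\big(1-\lim_k\sigma(f^k)\big)\dd\pi(\sigma)\geq\pi(E_\Gamma).
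\]
Hence $\theta\leq\sum_\Gamma\pi(E_\Gamma)\leq\sum_\Gamma w_s(\Gamma)$. By convexity and Theorem \ref{thm:main}, $\iota(s)\leq\theta/8$. This proves (1).

Uniqueness holds because all monomials belong to $\FP(n)$, and polynomials are uniformly dense in the continuous functions on $[0,1]^n$.
\end{proof}

\section{Conclusions and future work}

For states of product algebras, coherence can be checked on two-generated subalgebras. Checking only one-generated subalgebras leaves room for a sure loss exactly when the algebra has a lexicographic step, and the supremum of that loss is then one eighth of the total stake. The constant does not depend on the number of generators or on the depth of the infinitesimals. It is half the maximum of $t-t^2$ on $[0,1]$, the largest possible gap between an event and its square.

Two questions are left open. First, every strict t-norm gives the same variety of algebras as the product, but different expectations, and hence its own constant. Lemma \ref{lem:top} uses that a shifted moment sequence is again a moment sequence, and we do not know the constant when the analogous property fails. Second, one may ask for which continuous t-norms coherence can be checked on subalgebras with a bounded number of generators. Theorem \ref{thm:main} and Proposition \ref{prop:mv} do not decide this for ordinal sums.

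\appendix
\section{Proofs}\label{app}

\subsection*{Proof of Lemma \ref{lem:dense}}
Let $\chi$ be a character and $f_1,\dots,f_r\in\FP(n)$. On the Boolean skeleton $\chi$ is a two-valued homomorphism, so it gives value $1$ to the indicator of exactly one stratum $D$. Then $\chi(f)$ depends only on the restriction of $f$ to $D$. If $D$ is a point, $\chi$ is the evaluation at that point. Otherwise we approximate $\chi$ by points of $D$. We may discard the $f_l$ that vanish on $D$, and write the others as $e^{-\ell_l}$.

Every rational fan has a unimodular subdivision \cite[\S2.6]{Fu}. So there is a unimodular fan, supported on the orthant, such that all $\ell_l$ are linear on its cones. Let $w_1,\dots,w_m$ be the primitive generators of its rays. Let $b_j$ be the function that is linear on each cone, equals $1$ at $w_j$, and vanishes at the other generators. By unimodularity $b_j\in G_D^+$. Moreover $\ell_l=\sum_j\ell_l(w_j)b_j$, with nonnegative integer coefficients.

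Put $t_j=\chi(e^{-b_j})$ and $J=\{j\mid t_j<1\}$. Then
\[
\chi(f_l)=\prod_{j\in J}t_j^{\ell_l(w_j)}.
\]
If $J$ is nonempty, then $\chi(\bigvee_{j\in J}e^{-b_j})<1$, so $\bigwedge_{j\in J}b_j\neq0$. Hence the $w_j$ with $j\in J$ span a cone of the fan. For $\tau_j\in(0,1]$, the value of $f_l$ at the point $\sum_{j\in J}(-\log\tau_j)w_j$ is therefore $\prod_{j\in J}\tau_j^{\ell_l(w_j)}$. This also holds if $J$ is empty. Letting $\tau_j\to t_j$ completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:mv}}
Represent the algebra as the interval $A=[0,u]$ of an $\ell$-group $G$ with strong unit $u$. For a map $\sigma$ on $A$ with $\sigma(0)=0$, and for $a\in G^+$, define the finite sum
\[
\hat\sigma(a)=\sum_{j\geq0}\sigma\big(((a-ju)\vee0)\wedge u\big).
\]

First let $\sigma$ be the indicator of a prime lattice filter $\mathfrak{p}$. The set $\Phi=\{g\mid g\odot\mathfrak{p}\subseteq\mathfrak{p}\}$ is a proper implicative filter, and $\sigma$ factors through $A/\Phi$. This quotient is a chain. Indeed, suppose that $g\vee g'=u$, that $f,f'\in\mathfrak{p}$, and that neither $g\odot f$ nor $g'\odot f'$ lies in $\mathfrak{p}$. Then $f\wedge f'\leq(g\odot f)\vee(g'\odot f')$ contradicts primeness.

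Let $h:G\to\mathbb{R}$ be the $\ell$-homomorphism with $h(u)=1$ determined by this chain. The $j$-th term of $\hat\sigma(a)$ is $1$ if $j+1<h(a)$, and $0$ if $j>h(a)$. So $|\hat\sigma(a)-h(a)|\leq1$, and therefore
\begin{equation}\label{eq:mv}
|\hat\sigma(a+b)-\hat\sigma(a)-\hat\sigma(b)|\leq3\qquad(a,b\in G^+).
\end{equation}
A normalized monotone modular map on a bounded distributive lattice extends to a finitely additive probability on its Boolean envelope. So $s$ lies in the closed convex hull of the indicators of prime filters, and \eqref{eq:mv} holds for $s$.

For $a\in A$, the elements $((ka-ju)\vee0)\wedge u$ lie in the subalgebra generated by $a$, and their sum is $ka$. A state of that subalgebra extends additively to its $\ell$-group \cite{Mu}, so $\hat s(ka)=ks(a)$. If $a,b\in A$ and $a\odot b=0$, then $a\oplus b=a+b$. Applying \eqref{eq:mv} to $ka$ and $kb$ gives $k\,|s(a\oplus b)-s(a)-s(b)|\leq3$ for every $k$. Hence $s$ is additive. \qed

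\begin{thebibliography}{00}

\bibitem{Aa} J. F. Aarnes. Quasi-states and quasi-measures. \emph{Advances in Mathematics} 86: 41--67, 1991.

\bibitem{ABG} S. Aguzzoli, S. Bova, B. Gerla. Free algebras and functional representation for fuzzy logics. In \emph{Handbook of Mathematical Fuzzy Logic}, vol. 2, College Publications, 713--791, 2011.

\bibitem{AGM} S. Aguzzoli, B. Gerla, V. Marra. De Finetti's no-Dutch-book criterion for G\"odel logic. \emph{Studia Logica} 90: 25--41, 2008.

\bibitem{AS} I. Andrews, S. Sarkar. Dutch books for language models. arXiv:2609.02797, 2026.

\bibitem{BCR} C. Berg, J. P. R. Christensen, P. Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.

\bibitem{CT} R. Cignoli, A. Torrens. An algebraic analysis of product logic. \emph{Multiple-Valued Logic} 5: 45--65, 2000.

\bibitem{CG} P. Cintula, B. Gerla. Semi-normal forms and functional representation of product fuzzy logic. \emph{Fuzzy Sets and Systems} 143: 89--110, 2004.

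\bibitem{FGU} T. Flaminio, L. Godo, S. Ugolini. Towards a probability theory for product logic: states, integral representation and reasoning. \emph{International Journal of Approximate Reasoning} 93: 199--218, 2018. arXiv:1803.03208.

\bibitem{FGUc} T. Flaminio, L. Godo, S. Ugolini. Corrigendum to ``Towards a probability theory for product logic: states, integral representation and reasoning''. \emph{International Journal of Approximate Reasoning} 103, 2018.

\bibitem{Fu} W. Fulton. \emph{Introduction to Toric Varieties}. Princeton University Press, 1993.

\bibitem{Gl} A. M. Gleason. Measures on the closed subspaces of a Hilbert space. \emph{Journal of Mathematics and Mechanics} 6: 885--893, 1957.

\bibitem{H98} P. H\'ajek. \emph{Metamathematics of Fuzzy Logic}. Kluwer, 1998.

\bibitem{Ko} A. Kotawala. Locally coherent, globally incoherent: bounding compositional incoherence in multi-component LLM agents. arXiv:2605.30335, 2026.

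\bibitem{Kr} T. Kroupa. Every state on semisimple MV-algebra is integral. \emph{Fuzzy Sets and Systems} 157(20), 2006.

\bibitem{KM} J. K\"uhr, D. Mundici. De Finetti theorem and Borel states in $[0,1]$-valued algebraic logic. \emph{International Journal of Approximate Reasoning} 46: 605--616, 2007.

\bibitem{Mu} D. Mundici. Averaging the truth-value in \L ukasiewicz logic. \emph{Studia Logica} 55: 113--127, 1995.

\bibitem{Pa} G. Panti. Invariant measures in free MV-algebras. \emph{Communications in Algebra} 36: 2849--2861, 2008.

\bibitem{Ph} R. R. Phelps. \emph{Lectures on Choquet's Theorem}, 2nd ed. Springer, 2001.

\bibitem{SSK} M. J. Schervish, T. Seidenfeld, J. B. Kadane. Measuring incoherence. \emph{Sankhy\=a, Series A} 64: 561--587, 2002.

\bibitem{TV} P. Tradacete, I. Villanueva. Valuations on Banach lattices. \emph{International Mathematics Research Notices} 2020(1): 287--319.

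\end{thebibliography}

\end{document}
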